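# The Exact Label Cost of Sharing a Model between Domains, and the Optimality of the Square-Root Weight

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semi-supervised domain adaptation methods usually train one model on a weighted sum of a source loss and a target loss. Vural and Karaca proposed that the target weight should grow like the square root of the number of target labels, since this controls one term of their upper bound. We ask whether this weight is optimal, and whether a different algorithm could do better. We measure an algorithm by its *overheads* $\kappa_s,\kappa_t$, the factors by which it multiplies each domain's worst-case label requirement relative to training on that domain alone. For domains with a common optimal model, we determine the attainable overheads with exact asymptotic constants. Algorithms that return one model attain exactly the pairs with $\kappa_s,\kappa_t\ge1$ and $\kappa_s+\kappa_t\ge4$. Minimizing a fixed function of the two losses, linear or not, attains exactly the pairs with $1/\kappa_s+1/\kappa_t\le1$. The two boundaries meet at a single point, which corresponds to square-root weights. These weights therefore cannot be improved by any single-model algorithm, whereas every other weighting can be improved in both domains at once. With $k$ domains, the best common overhead is $k$ for fixed objectives, $2$ for single models, and $5/4$ for ensembles.

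## 1. Introduction

Domain alignment methods map source and target data to a common space and learn a shared classifier there. Given $M_s$ source labels and $M_t$ target labels, they typically minimize

$$(1-\alpha)\hat{\mathcal L}^s+\alpha\hat{\mathcal L}^t+\beta\hat D,$$

where $\hat D$ is an empirical distance between the transformed domains. The weight $\alpha$ balances two dangers. If it is too large, noise in the small target sample damages what was learnt from the source. If it is too small, noise in the source sample drowns the target labels.

Vural and Karaca [1] recommend $\alpha=O(\sqrt{M_t})$ and report experiments consistent with this scaling. With their choice of $M_s$, the recommendation reads $\alpha=O(\sqrt{M_t/M_s})$. Their argument gives a sufficient condition, which $\alpha=0$ also satisfies. It does not say what is lost with a smaller weight, or by using a weighted sum at all.

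More elaborate procedures, based on constraints [3] or minimax regret [5, 6], give guarantees of the right order in each domain. Such bounds cannot rank these procedures against each other or against a weighted sum. They also cannot tell whether sharing a model has any unavoidable cost. We settle both points by computing exact constants. Our contributions are as follows.

- In Section 2.2 we find the overheads of every weight (Theorem 1).
- In Section 2.3 we find all overheads attainable by algorithms that return one model (Theorem 2). This is the main result. It implies that $\alpha/(1-\alpha)=\sqrt{M_t/M_s}$ is optimal among all such algorithms, and that no other weight is.
- In Section 2.4 we show that nonlinear objectives gain nothing over weighted sums (Theorem 3). We also show that an ensemble of weighted minimizers reaches overhead $5/4$, the limit for any shared predictor (Theorem 4).
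- In Section 3 we add the alignment term and obtain explicit weights for domain-adaptive networks (Theorem 5).

Section 4 compares the results with earlier work and states their limits. Section 5 concludes, and the longer proofs are in the appendices.

## 2. General performance limits for a shared model

### 2.1 Problem formulation

There are $k\ge2$ domains. When $k=2$ we index them by $s$ and $t$. A *model* $\theta=(f^1,\dots,f^k,h)$ consists of feature transformations and a shared hypothesis. It ranges over a set $\Theta$, which may tie the transformations together.

Domain $i$ supplies $M_i$ i.i.d. labeled samples, independently of the other domains, and we put $M=\sum_iM_i$. The loss $\ell(h\circ f^i(x),y)$ lies in $[0,1]$. Its expectation is $\mathcal L^i(\theta)$ and its sample average is $\hat{\mathcal L}^i(\theta)$. All minima below are assumed to be attained, and $\|\cdot\|$ is the Euclidean norm on $\mathbb R^k$.

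As in [1], we measure complexity by a covering number.

**Assumption 1.** There is a set of at most $e^V$ models with the following property. For every $\theta\in\Theta$, one of them has loss within $M^{-1/2}$ of that of $\theta$ at every labeled point of every domain.

We also assume that the domains do not conflict, as in [4].

**Assumption 2.** Some $\theta^*\in\Theta$ minimizes every $\mathcal L^i$.

No other relation is imposed. One domain may be very informative about another, or not informative at all. A *problem* is a model class, a loss and $k$ distributions satisfying both assumptions. Define the normalized excess losses

$$e_i(\theta)=\frac{\mathcal L^i(\theta)-\mathcal L^i(\theta^*)}{\epsilon_i},\qquad \epsilon_i=\sqrt{\frac{V}{2M_i}}.$$

Asymptotic statements refer to a fixed $k$ and any fixed sequence along which $V\to\infty$ and every $M_i/V\to\infty$. The ratios between the $M_i$ are unrestricted.

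Training on domain $i$ alone gives $e_i\le1+o(1)$ by Theorem 1, and Lemma 3 shows that no learner has a smaller constant. This motivates the following definition.

**Definition 1.** A learner *attains the overheads* $\kappa\in(0,\infty)^k$ if, for every $\gamma>0$, its output $\hat\theta$ satisfies

$$\sup_{\text{problems}}P\big(e_i(\hat\theta)>\sqrt{\kappa_i}+\gamma\ \text{ for some } i\big)\longrightarrow0 .$$

Learners know $\Theta$, the loss and $V$, and may be randomized. A learner is *proper* if $\hat\theta\in\Theta$. For a rule that minimizes an objective, the guarantee must hold for every minimizer.

Overhead $\kappa_i$ thus means that the guarantee in domain $i$ equals that of a separate model trained on $M_i/\kappa_i$ labels.

The geometric fact behind our upper bounds is that the sampling errors of a model lie in a ball. A model cannot be maximally lucky in two domains at once.

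**Lemma 1.** *With probability at least $1-1/V$,*

$$\sup_{\theta\in\Theta}\left\|\left(\frac{\hat{\mathcal L}^i(\theta)-\mathcal L^i(\theta)}{\epsilon_i}\right)_{i\le k}\right\|\le1+O(V^{-1/2}).$$

Lemma 1 is proved in Appendix A.

### 2.2 Overheads of weighted losses

Consider the objective

$$\sum_i\alpha_i\hat{\mathcal L}^i(\theta)+\beta\hat D(\theta),\tag{1}$$

where $\alpha_i\ge0$, $\sum_i\alpha_i=1$, and $\beta\hat D\ge0$ is any data-dependent penalty. Put

$$\sigma^2=\sum_i\frac{\alpha_i^2}{2M_i},\qquad w_i=\frac{\alpha_i}{\sigma\sqrt{2M_i}},$$

so that $\|w\|=1$.

**Theorem 1.** *(i) For all sample sizes, with probability at least $1-2\delta$, every minimizer $\hat\theta$ of (1) satisfies*

$$\sum_i\alpha_i\big(\mathcal L^i(\hat\theta)-\mathcal L^i(\theta^*)\big)+\beta\hat D(\hat\theta)\le\sigma\Big(\sqrt V+2\sqrt{\log(1/\delta)}+3\Big)+\beta\hat D(\theta^*).\tag{2}$$

*For $\beta=0$ this gives $w\cdot e(\hat\theta)\le1+o(1)$ with probability $1-o(1)$.*

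*(ii) Let $\beta=0$, and fix $c\in[0,\infty)^k$ with $\limsup w\cdot c<1$. There are problems in which every model other than $\theta^*$ has $e(\theta)=c$, and $\theta^*$ fails to minimize (1) with probability $1-o(1)$.*

The proof is in Appendix B. Part (i) is the standard argument for weighted losses [2], with its constant tracked.

Since every $e_i$ is nonnegative, a fixed $w$ has overheads exactly $1/w_i^2$. For two domains and target weight $\alpha$, these are

$$\kappa_s=1+r,\qquad\kappa_t=1+\frac1r,\qquad r=\frac{\alpha^2M_s}{(1-\alpha)^2M_t}.\tag{3}$$

Both overheads stay bounded only if $\alpha/(1-\alpha)$ has order $\sqrt{M_t/M_s}$. The square-root scaling is therefore necessary from below as well as from above.

**Remark 1.** The same weight is the best weight when only the target loss matters. Suppose that each model's target excess loss is at most $C$ times its source excess loss, with $C$ unknown. The better single-domain guarantee is then $\min\{\epsilon_t,C\epsilon_s\}$. By part (i), the weighted minimizer exceeds this by a factor of at most $\sqrt{1+\max\{r,1/r\}}+o(1)$. In the problems of part (ii) with $c_s,c_t>0$, the factor is $\max\{c_s,c_t\}$, so this bound is exact. It is smallest at $r=1$.

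### 2.3 Overheads of arbitrary learning algorithms

An algorithm that wants to balance the excess losses needs to know the optimal values $\mathcal L^i(\theta^*)$. Training losses underestimate these values and validation losses overestimate them. The following procedure uses the second kind of estimate to sharpen the first. Set $\eta=V^{-1/4}$ and $\eta'=(2k+1)\eta$.

1. Reserve $\lceil\eta M_i\rceil$ labels of each domain for validation. Let $z_i(\theta)$ and $v_i(\theta)$ be the training and validation losses divided by $\epsilon_i$.
2. From the training data, build a shortlist $\mathcal S$ in one of two ways.
   - **(P)** Cut the box $\prod_i[\min z_i,\min z_i+2]$ into $\lceil2/\eta\rceil^k$ equal cubes. For each cube that contains some $z(\theta)$, keep one such model.
   - **(E)** Compute a minimizer of $q\cdot z$ for every $q\in\{\eta,2\eta,\dots,\lceil1/\eta\rceil\eta\}^k$, and keep all mixtures of these models. A mixture draws a random member for each test point, so its losses are averages.
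3. Compute

$$m_i=\min_{\mathcal S}v_i,\qquad \mathcal C=\{\theta\in\mathcal S: z_i(\theta)\le m_i+2\eta'\ \text{for all } i\},\qquad b_i=\min_{\mathcal C}z_i .$$

4. Estimate the excess losses by $U_i(\theta)=v_i(\theta)-b_i$.

**Lemma 2.** *For either shortlist, uniformly over problems, the following hold with probability $1-o(1)$.*

*(a) The set $\mathcal C$ is nonempty, and $e_i(\theta)\le U_i(\theta)+2\eta'$ for all $\theta\in\mathcal S$ and all $i$.*

*(b) There are $\theta_1,\dots,\theta_k\in\mathcal S$ and numbers $u_i,a_{ji}\ge0$ such that, for all $i,j$,*

$$U_i(\theta_j)\le u_i+a_{ji},\qquad (u_j+a_{jj})^2+\sum_{l\ne j}a_{jl}^2\le\rho^2,\tag{4}$$

*where $\rho=1+O(\eta)$ is deterministic.*

Lemma 2 is proved in Appendix C. Here $u_j$ is the remaining uncertainty about the optimal loss in domain $j$. By (4), if this uncertainty is large, then $\theta_j$ is close to the best validated performance in every other domain.

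The next lemma shows that this trade-off cannot be improved.

**Lemma 3.** *Fix $\gamma>0$ and $u_s,u_t,a_s,a_t\ge0$ with $u_s^2+a_t^2<1$ and $u_t^2+a_s^2<1$. There is a family of two-domain binary classification problems, with identity transformations and one known input distribution common to both domains, for which the following hold.*

*(a) For every learner and each $i$, some problem gives $e_i\ge u_i-\gamma$ with probability $1-o(1)$.*

*(b) For every learner, some problem gives, with probability at least $1/2-o(1)$,*

$$e_s\ge u_s+\omega a_s-\gamma\qquad\text{or}\qquad e_t\ge u_t+\omega a_t-\gamma .$$

*Here $\omega=1$ for proper learners, and $\omega=1/2$ for learners that may return any randomized classifier on the common input space.*

The proof is in Appendix D. These domains are perfectly aligned, and unlabeled data cannot help. Combining the two lemmas gives the main result.

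**Theorem 2.** *A proper learner attaining $\kappa$ exists if and only if*

$$\kappa_i\ge1\ \text{ for all } i,\qquad \kappa_i+\kappa_j\ge4\ \text{ for all } i\ne j.\tag{5}$$

*Proof.* Assume (5). Use shortlist (P) and return a minimizer of $\max_iU_i/\sqrt{\kappa_i}$ over $\mathcal S$. By Lemma 2(a), it suffices to find a $j$ with $u_i+a_{ji}\le\rho\sqrt{\kappa_i}$ for every $i$.

Suppose there is none. Then for each $j$ we can choose an index $j'$ with $u_{j'}+a_{jj'}>\rho\sqrt{\kappa_{j'}}$. By (4) and $\kappa_j\ge1$, we have $j'\ne j$. The map $j\mapsto j'$ has a cycle $Z$, and summing over it gives

$$\rho^2\sum_{j\in Z}\kappa_{j'}<2\sum_{j\in Z}\big(u_{j'}^2+a_{jj'}^2\big)=2\sum_{j\in Z}\big(u_j^2+a_{jj'}^2\big)\le2\rho^2|Z| .$$

But (5) gives $2\sum_{j\in Z}\kappa_{j'}=\sum_{j\in Z}(\kappa_j+\kappa_{j'})\ge4|Z|$, a contradiction.

For necessity, call any two domains $s$ and $t$. Give all other domains independent uniform labels, so that every classifier is optimal in them. Lemma 3(a) with $a_s=a_t=0$ gives $\kappa_s,\kappa_t\ge1$. If $\kappa_s+\kappa_t<4$, choose $u_i=a_i>\sqrt{\kappa_i}/2$ with $a_s^2+a_t^2<1$. For small $\gamma$, Lemma 3(b) then contradicts Definition 1. ∎

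**Corollary 1.** *For two domains, the weight*

$$\alpha=\frac{\sqrt{M_t}}{\sqrt{M_s}+\sqrt{M_t}}\tag{6}$$

*attains $(2,2)$, and no proper learner lowers one of these overheads without raising the other. For every fixed $r\ne1$ in (3), some proper learner has strictly smaller overheads than the weighted minimizer in both domains.*

*Proof.* The overheads (3) exceed $1$, and their sum is $2+r+1/r$. This equals $4$ at $r=1$ and is larger otherwise. Apply Theorem 2. ∎

Sharing a model therefore has a cost even when one model is optimal for both domains. If the domains are treated equally, each needs twice as many labels. If one is fully protected, the other needs three times as many.

### 2.4 Nonlinear objectives and ensembles

One might hope to reach the rest of the region (5) by minimizing a maximum, a product or some other combination of the losses. A *fixed objective* is a rule that minimizes $\Phi(\hat{\mathcal L}^1(\theta),\dots,\hat{\mathcal L}^k(\theta))$. The real function $\Phi$ is deterministic and may depend on $\Theta$, $V$ and the sample sizes. It need not be continuous or monotone.

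**Theorem 3.** *A fixed objective attaining $\kappa$ exists if and only if $\sum_i1/\kappa_i\le1$. In that case a weighted sum attains it.*

Theorem 3 is proved in Appendix E. For $k\ge3$ its condition forces $1/\kappa_i+1/\kappa_j<1$, so every inequality in (5) is strict. Hence $(2,2)$, with two domains, is the only optimal overhead vector that any fixed objective attains.

The lower bound of Lemma 3 is weaker for improper learners, and the difference is real.

**Theorem 4.** *For every $k\ge2$, the mixture in shortlist (E) that minimizes $\max_iU_i$ attains overhead $5/4$ in every domain. No learner that returns one possibly randomized predictor for use in all domains attains a smaller common overhead.*

The proof is in Appendix F. This ensemble needs only minimizers of weighted sums, a vanishing fraction of the labels for validation, and linear programming.

## 3. Weights for domain-adaptive neural networks

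We now include the alignment term. Let $f^s,f^t$ take values in a Hilbert space, and let $D(\theta)=\|Ef^s(x^s)-Ef^t(x^t)\|$ be the maximum mean discrepancy (MMD). Its estimate $\hat D$ uses $N_s\ge M_s$ source inputs and $N_t\ge M_t$ target inputs. Write $N=\min\{N_s,N_t\}$.

**Assumption 3.** All features have norm at most $B$. Each transformation class has a uniform cover of radius $B/\sqrt N$ and size at most $e^V$. The common optimal model is aligned, that is, $D(\theta^*)=0$.

**Theorem 5.** *Under Assumptions 1–3, let $\hat\theta$ minimize*

$$\sqrt{M_s}\,\hat{\mathcal L}^s+\sqrt{M_t}\,\hat{\mathcal L}^t+\frac{\sqrt N}{B}\,\hat D,\tag{7}$$

*and put $T=\sqrt V+5\sqrt{\log(6/\delta)}+5$. For all sample sizes, with probability at least $1-\delta$,*

$$\mathcal L^i(\hat\theta)-\mathcal L^i(\theta^*)\le\frac{T}{\sqrt{M_i}}\quad(i=s,t),\qquad D(\hat\theta)\le\frac{4BT}{\sqrt N}.$$

*If moreover $|\mathcal L^s-\mathcal L^t|\le RD+\lambda$ on $\Theta$, then on the same event*

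$$\mathcal L^t(\hat\theta)-\mathcal L^t(\theta^*)\le\min\left\{\frac T{\sqrt{M_t}},\ \frac T{\sqrt{M_s}}+\frac{4RBT}{\sqrt N}+2\lambda\right\}.\tag{8}$$

Theorem 5 is proved in Appendix G. Since $T=(1+o(1))\sqrt V$ for fixed $\delta$, the alignment term leaves the overheads at $(2,2)$. The case $\lambda=0$ of the last hypothesis is Assumption 1 of [1]. The first bound in (8) does not depend on that hypothesis.

Consider the networks of [1], with width $d$, depth $L$, bounded parameters and a Lipschitz loss. Their Corollary 1 bounds the logarithms of the relevant covering numbers at radius $\varepsilon$ by $O(d^2L\log(L/\varepsilon)+d^2L^2\log d)$. Theorem 5 therefore applies with

$$V=O\big(d^2L\log(L(N_s+N_t))+d^2L^2\log d\big).$$

If each layer's kernel is bounded by one, then $B=\sqrt{L-1}$. The objective (7) requires no knowledge of $V$, $R$, $\lambda$, the confidence level or the desired accuracy.

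## 4. Discussion of the results in relation to earlier work

### 4.1 Choice of the weight

Ben-David et al. [2] choose $\alpha$ by optimizing an upper bound that involves the domain discrepancy. At zero discrepancy this gives pooling, $\alpha=M_t/(M_s+M_t)$. Hanneke and Kpotufe [4] show that pooling is nearly minimax for domains with a common optimum under the strongest low-noise condition. Chen and Feng [7] study reweighting and minimax adaptation under margin conditions. The square-root scaling examined here comes from [1].

Its closest classical relative is Stouffer's rule [9], which adds standardized test statistics. Gastwirth [10] studied the maximin efficiency of such sums. Those results concern combining tests, whereas Theorem 2 concerns all algorithms that select from exponentially many models.

### 4.2 Procedures with guarantees in several domains

Hanneke and Kpotufe [3] obtain adaptive transfer rates by minimizing the source loss subject to a near-minimal target loss. Agarwal and Zhang [5] minimize the largest scaled regret, and Zhang et al. [6] scale regrets according to the sample budgets. Collaborative learning [8] also measures the overhead of a shared classifier, but lets the learner choose where to sample. To our knowledge, exact overheads have not been determined in these settings.

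For comparison, we tune the first two rules with the sharp constant of Lemma 1. The constrained rule uses target tolerance $(1+o(1))\epsilon_t$. The regret rule minimizes $\max_i(\hat{\mathcal L}^i-\min\hat{\mathcal L}^i)/\epsilon_i$. Their rows below are verified in Appendix H.

| Method | $\kappa_s$ | $\kappa_t$ |
|---|---|---|
| Pooling | $1+M_t/M_s$ | $1+M_s/M_t$ |
| Equal weights | $1+M_s/M_t$ | $1+M_t/M_s$ |
| Scaled minimax regret | $4$ | $4$ |
| Constrained minimization | $1$ | $4$ |
| Theorem 2, source protected | $1$ | $3$ |
| Square-root weights | $2$ | $2$ |
| Ensemble of Theorem 4 | $5/4$ | $5/4$ |

Both tuned rules are strictly improvable. The plain weighted sum (6) needs half as many labels as minimax regret for the same worst-case guarantee.

### 4.3 Proof techniques

Shortlisting models on one part of a sample and aggregating them on another appears in Lecué and Mendelson [11]. The truncated likelihood-ratio argument in Appendix D is standard in detection theory; see, for example, [12]. An exact gap between proper and improper constants is known in density estimation [13]. The new ingredients here are the trade-off (4) and the matching construction of Lemma 3.

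**Remark 2.** The exact constants are worst-case statements over classes with a given covering number, and they require $M_i\gg V$. We do not claim that they are attained by a particular architecture, or that (6) is the best weight on every data set. Low-noise conditions can favor other weights, and conflicting domains violate Assumption 2. The cost in Theorem 2 is the cost of returning one model for all domains. It disappears if each domain may use a separate model.

## 5. Conclusion

We have determined how many labels it costs to serve several compatible domains with one model. The attainable overheads form the region (5). With two domains, weighted training touches the boundary of this region exactly at the square-root weight. This turns the scaling suggested in [1] into an optimality theorem with an explicit constant. With more domains no fixed objective is optimal, but a small validation set brings the overhead back to $2$, and ensembling lowers it to $5/4$.

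## Appendix A. Proof of Lemma 1

We use Hoeffding's inequality [14]: for independent $X_j\in[0,1]$ and real coefficients $c_j$,

$$P\Big(\sum_jc_j(X_j-EX_j)\ge x\Big)\le\exp\Big(-2x^2\Big/\sum_jc_j^2\Big).$$

Let $g(\theta)$ be the vector in the lemma. For a fixed model and a unit vector $q$, the inequality gives $P(q\cdot g(\theta)\ge x)\le e^{-Vx^2}$.

Take a $1/V$-net of the unit sphere with at most $(3V)^k$ points. Apply a union bound over this net and the cover of Assumption 1, with $x^2=1+(k+1)\log(3V)/V$. With probability at least $1-1/V$, every model in the cover has $\|g\|\le x/(1-1/V)$. Passing to an arbitrary model changes coordinate $i$ by at most $2M^{-1/2}/\epsilon_i\le\sqrt{8/V}$. ∎

## Appendix B. Proof of Theorem 1

**Part (i).** Let $G(\theta)=\sum_i\alpha_i(\mathcal L^i-\hat{\mathcal L}^i)(\theta)$. Each tail of $G(\theta)$ beyond $\sigma x$ has probability at most $e^{-x^2}$. Hence, with probability at least $1-2\delta$,

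$$\sup_\Theta G\le\sigma\sqrt{V+\log(1/\delta)}+2M^{-1/2},\qquad -G(\theta^*)\le\sigma\sqrt{\log(1/\delta)} .$$

Cauchy–Schwarz gives $\sigma^2\ge1/(2M)$, so $2M^{-1/2}\le3\sigma$. Comparing (1) at $\hat\theta$ and $\theta^*$ yields (2). Dividing by $\sigma\sqrt V$ and taking $\delta=1/V$ gives the statement about $w\cdot e$.

**Part (ii).** For fixed $\nu\in\mathbb R^k$ and $c\in[0,\infty)^k$, define a problem $\mathcal P(\nu,c)$ as follows. Inputs lie in $\{\pm1\}^n$ with $n=\lfloor e^V\rfloor$, and the label is always $+1$. The models are $h_j(x)=x_j$, with zero-one loss. In domain $i$ the coordinates are independent, with

$$P(x_1=-1)=\tfrac12+\nu_i\epsilon_i,\qquad P(x_j=-1)=\tfrac12+(\nu_i+c_i)\epsilon_i\quad(j\ge2).$$

Then $\theta^*=h_1$, and $e(h_j)=c$ for $j\ge2$.

In these problems write $z_i=(\hat{\mathcal L}^i-\frac12)/\epsilon_i$, and let $Q_\nu$ be the law of $z(h_1)$. It has mean $\nu$ and coordinate variances at most $1/(2V)$. The vectors $z(h_j)$, $j\ge2$, are independent with law $Q_{\nu+c}$.

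**Lemma 4.** *Let the vectors $\nu'$ and sets $E$ satisfy $\limsup\|\nu+c-\nu'\|<1$ and $Q_{\nu'}(E)\ge1/2$. Then in $\mathcal P(\nu,c)$, with probability $1-o(1)$, some $j\ge2$ has $z(h_j)\in E$.*

*Proof.* For Bernoulli parameters $p,p'\to1/2$, the log-likelihood ratio has mean $(2+o(1))(p-p')^2$ and variance $O((p-p')^2)$. Thus, under $Q_{\nu'}$, the variable $\log(dQ_{\nu'}/dQ_{\nu+c})$ has mean $(1+o(1))V\|\nu+c-\nu'\|^2$ and variance $O(V)$.

By Chebyshev's inequality, it is at most $(1-\zeta)V$ with probability $1-o(1)$, for some fixed $\zeta>0$. Therefore

$$Q_{\nu+c}(E)\ge\big(\tfrac12-o(1)\big)e^{-(1-\zeta)V},$$

and $(1-Q_{\nu+c}(E))^{n-1}\to0$. ∎

Choose $\gamma>0$ with $\limsup w\cdot c<1-3\gamma$. Apply Lemma 4 in $\mathcal P(0,c)$ with $\nu'=c-(1-\gamma)w$ and $E=\{w\cdot z<-\gamma\}$. This is allowed because eventually $w\cdot\nu'<-2\gamma$. With probability $1-o(1)$, some $h_j$ has $w\cdot z<-\gamma$, while $w\cdot z(h_1)=o(1)$. The objective (1) is an increasing affine function of $w\cdot z$, which proves (ii). ∎

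## Appendix C. Proof of Lemma 2

The procedure is unchanged if we subtract $\mathcal L^i(\theta^*)/\epsilon_i$ from both $z_i$ and $v_i$, so we do this. With probability $1-o(1)$,

$$\sup_\Theta\|z-e\|\le1+2\eta,\qquad\|z(\theta^*)\|_\infty\le\eta,\qquad\sup_{\mathcal S}\|v-e\|_\infty\le\eta .\tag{9}$$

The first bound is Lemma 1 applied to the training samples. Their sizes are at least $(1-2\eta)M_i$, and $(1-2\eta)^{-1/2}(1+O(\eta^2))\le1+2\eta$ eventually. The second bound is Hoeffding's inequality.

For the third, condition on the training data. Each of the $O(\eta^{-k})$ selected models violates it in a given coordinate with probability at most $2e^{-\eta^3V}=2e^{-V^{1/4}}$. The first and third bounds extend to mixtures by convexity. From now on assume (9).

Since $e\ge0$, every model satisfies

$$z_i(\theta)-z_i(\theta^*)\ge-1-3\eta\ge-2.\tag{10}$$

We claim that some $\bar\theta\in\mathcal S$ has $z_i(\bar\theta)\le\eta'$ for all $i$.

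For (P), inequality (10) places $z(\theta^*)$ in the box. The representative of its cube has $z_i\le2\eta\le\eta'$.

For (E), let $p$ be a probability vector. Choose a grid vector $q$ with $0\le q_i-p_i\le\eta$, and let $\theta_q$ be its minimizer. With $\Delta=z(\theta_q)-z(\theta^*)$ we have $q\cdot\Delta\le0$, so (10) gives

$$p\cdot\Delta=q\cdot\Delta-(q-p)\cdot\Delta\le2k\eta .$$

By the minimax theorem, one mixture has $z_i-z_i(\theta^*)\le2k\eta$ for all $i$. This proves the claim.

**Part (a).** By (9), $m_i\ge-\eta$. Hence $\bar\theta\in\mathcal C$ and $b_i\le\eta'$. On $\mathcal S$ we get $e_i\le v_i+\eta=U_i+b_i+\eta\le U_i+2\eta'$.

**Part (b).** Let $\theta_j\in\mathcal C$ attain $b_j$, and put

$$u_j=\max\{m_j-b_j,0\},\qquad a_{ji}=v_i(\theta_j)-m_i\ge0 .$$

Then $U_i(\theta_j)\le u_i+a_{ji}$. Membership in $\mathcal C$ means $m_i-z_i(\theta_j)+2\eta'\ge0$ for every $i$. Consequently

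$$a_{ji}\le v_i(\theta_j)-z_i(\theta_j)+2\eta',\qquad u_j+a_{jj}\le v_j(\theta_j)-z_j(\theta_j)+2\eta' .$$

The left sides are nonnegative. Taking Euclidean norms and using (9) gives (4) with $\rho=1+2\eta+3\sqrt k\,\eta'$. ∎

## Appendix D. Proof of Lemma 3

The class consists of two groups of classifiers, one favored by each domain. The common optimum is hidden in one group, and the data do not reveal which.

**Construction.** Let $n=\lfloor V/\log2\rfloor$ and $\pi=\max_i\sqrt{\epsilon_i}$. In both domains, the input is a special point $\star$ with probability $\pi$, and is otherwise uniform on $\{\pm1\}^n$. Labels are $\pm1$ and the loss is zero-one.

For $S\subseteq\{1,\dots,n\}$, let $h_S$ equal the parity $\chi_S(x)=\prod_{j\in S}x_j$ on the cube. Call $S$ *positive* and set $h_S(\star)=1$ if $1\in S$. Otherwise call $S$ *negative* and set $h_S(\star)=-1$. Each group has $K=2^{n-1}\ge e^V/4$ members, and Assumption 1 holds.

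Put $(g_s,g_t)=(u_s,a_t)$ for negative $S$, and $(g_s,g_t)=(a_s,u_t)$ for positive $S$. Problem $P_S$ has conditional label means

$$E_s[y\mid\star]=-\frac{a_s\epsilon_s}{\pi},\qquad E_t[y\mid\star]=\frac{a_t\epsilon_t}{\pi},\qquad E_i[y\mid x]=\tau_i\chi_S(x),\quad\tau_i=\frac{2g_i\epsilon_i}{1-\pi}.$$

These all tend to zero, so they eventually define valid distributions.

**Losses.** Describe a randomized classifier by its mean prediction $\psi$, with values in $[-1,1]$. Let $p=(1+\psi(\star))/2$, and let $c_S$ be the average of $\psi\chi_S$ over the cube. The loss is $(1-E[y\psi])/2$. Up to additive constants, it therefore satisfies

$$\mathcal L^s/\epsilon_s=a_sp-g_sc_S,\qquad\mathcal L^t/\epsilon_t=a_t(1-p)-g_tc_S .$$

For every $h_{S'}$ with $S'\ne S$, this pair is $(a_s,0)$ or $(0,a_t)$. For $h_S$ it is $(-u_s,0)$ if $S$ is negative and $(0,-u_t)$ if $S$ is positive. Hence Assumption 2 holds with $\theta^*=h_S$, and

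$$\begin{aligned}e_s&=a_sp+u_s(1-c_S)&&\text{for negative }S,\\ e_t&=a_t(1-p)+u_t(1-c_S)&&\text{for positive }S.\end{aligned}\tag{11}$$

**The data do not reveal the group.** Let $P_0$ be the same distribution with $\tau_s=\tau_t=0$. The likelihood ratio of the sample under $P_S$ is $\Lambda_S=\prod(1+\tau_iy\chi_S(x))$, where the product runs over the cube points of both samples.

Under $P_S$, the variable $\log\Lambda_S$ has variance $O(V)$ and mean

$$(1+o(1))\sum_iM_i\tau_i^2/2=(1+o(1))V(g_s^2+g_t^2).$$

Choose $\zeta>0$ with $g_s^2+g_t^2<1-\zeta$ in both groups, and put $A=e^{(1-\zeta)V}$. Then $P_S(\Lambda_S>A)=o(1)$ uniformly in $S$, and $A/K\to0$.

Fix a group, and condition on which sample points equal $\star$. Under $P_0$, the signs $y\chi_S(x)$ and $y\chi_{S'}(x)$ are independent and uniform for $S\ne S'$. The ratios $\Lambda_S$ in the group are thus pairwise independent and identically distributed, with mean one. The average of their truncations $\Lambda_S\mathbf 1\{\Lambda_S\le A\}$ has conditional variance at most $A/K$. It follows that

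$$E_0\Big|\frac1K\sum_S\Lambda_S-1\Big|\le\sqrt{A/K}+2\max_SP_S(\Lambda_S>A)=o(1).\tag{12}$$

So when $S$ is uniform in either group, the law of the sample is within $o(1)$ of $P_0$ in total variation.

**The output misses the parity.** By Bessel's inequality, any output has $|c_S|>\gamma$ for at most $\gamma^{-2}$ sets $S$. In either group, therefore,

$$\frac1K\sum_SP_S(|c_S|>\gamma)\le o(1)+\frac AK\sum_SP_0(|c_S|>\gamma)\le o(1)+\frac A{K\gamma^2}=o(1).\tag{13}$$

**Conclusion.** Equations (11) and (13) prove (a).

Under $P_0$, one of the events $\{p\ge1/2\}$ and $\{p\le1/2\}$ has probability at least $1/2$. In the first case, draw $S$ uniformly from the negative group. By (12) and (13), we have both $p\ge1/2$ and $|c_S|\le\gamma$ with probability at least $1/2-o(1)$. The same then holds for some fixed $S$, and (11) gives $e_s\ge u_s+a_s/2-\gamma$.

A proper learner has $p\in\{0,1\}$, so it suffers $e_s\ge u_s+a_s-\gamma$. The second case is symmetric, using the positive group and $e_t$. ∎

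## Appendix E. Proof of Theorem 3

If $\sum_i1/\kappa_i\le1$, choose a unit vector $w$ with $w_i\ge\kappa_i^{-1/2}$. Theorem 1(i) shows that the weights $\alpha_i\propto w_i\sqrt{M_i}$ attain $\kappa$.

Now let $\sum_i1/\kappa_i>1$. We show that attaining $\kappa$ would force $\Phi$ to increase all the way around a closed path. Choose rationals $c_i>\sqrt{\kappa_i}$ with $H=\sum_ic_i^{-2}>1$, and write $c_i^{-2}/H=n_i/n$ with positive integers $n_i$ and $n=\sum_in_i$. Let $\mathbf 1_i$ be the $i$th basis vector, and put

$$g=\frac1n\sum_in_ic_i\mathbf 1_i,\qquad\text{so that}\qquad\|g\|^2=1/H<1 .$$

Starting at the origin, take the step $c_i\mathbf 1_i-g$ exactly $n_i$ times for each $i$. This is a fixed closed path with $n$ steps.

Regard $\Phi$ as a function of $z$ in the problems of Appendix B, all of which use the same model class. Let $\phi(\nu)$ be a median of $\Phi$ under $Q_\nu$. Since the path is closed, some step from $\nu$ to $\nu'=\nu+c_i\mathbf 1_i-g$ has $\phi(\nu')\le\phi(\nu)$.

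Consider $\mathcal P(\nu,c_i\mathbf 1_i)$. With probability at least $1/2$, the optimal model has $\Phi\ge\phi(\nu)$. By Lemma 4, with probability $1-o(1)$ another model has $\Phi\le\phi(\nu')$. This $o(1)$ is uniform over the finitely many steps. Hence, with probability at least $1/2-o(1)$, some minimizer has $e_i=c_i>\sqrt{\kappa_i}$. ∎

## Appendix F. Proof of Theorem 4

The functions $U_i$ are affine on shortlist (E). By Lemma 2(a) and the minimax theorem, it suffices to find, for each probability vector $q$, a mixture with $q\cdot U\le\rho\sqrt{5/4}$.

Take the mixture $\sum_jq_j\theta_j$. Using (4), then Cauchy–Schwarz, then Jensen's inequality,

$$\begin{aligned}q\cdot U&\le\sum_jq_j\Big(u_j+a_{jj}+\sum_{i\ne j}q_ia_{ji}\Big)\\&\le\rho\sum_jq_j\Big(1+\sum_{i\ne j}q_i^2\Big)^{1/2}\le\rho\Big(1+\sum_iq_i^2(1-q_i)\Big)^{1/2}.\end{aligned}$$

Since $q_i(1-q_i)\le1/4$ and $\sum_iq_i=1$, the last expression is at most $\rho\sqrt{5/4}$.

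For the lower bound, give all but two domains independent uniform labels. Apply Lemma 3(b) with $\omega=1/2$, $u_s=u_t=2x/\sqrt5$ and $a_s=a_t=x/\sqrt5$, where $x<1$. Then $u_i+a_i/2=x\sqrt{5/4}$. Let $x\uparrow1$. ∎

## Appendix G. Proof of Theorem 5

Put $u=\log(6/\delta)$. Dividing (7) by $\sqrt{M_s}+\sqrt{M_t}$ gives (1) with $\sigma=1/(\sqrt{M_s}+\sqrt{M_t})$. By (2), except with probability $\delta/3$,

$$\sum_i\sqrt{M_i}\big(\mathcal L^i(\hat\theta)-\mathcal L^i(\theta^*)\big)+\frac{\sqrt N}B\hat D(\hat\theta)\le\sqrt V+2\sqrt u+3+\frac{\sqrt N}B\hat D(\theta^*).\tag{14}$$

For a fixed transformation and $n\ge N$ inputs, the distance between the empirical and true feature means has expectation at most $B/\sqrt n$. Changing one input changes it by at most $2B/n$. By the bounded differences inequality [15], it exceeds $B(1+\sqrt{2x})/\sqrt N$ with probability at most $e^{-x}$.

Apply this to the two transformations of $\theta^*$, with $x=u$. Except with probability $\delta/3$, the last term of (14) is at most $2+2\sqrt{2u}$, so the right side is at most $T$. Every term on the left is nonnegative, and hence each is at most $T$.

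Next apply it to the two covers, with $x=V+u$. Except with probability $\delta/3$, every model satisfies

$$D\le\hat D+\frac{2B}{\sqrt N}\Big(3+\sqrt{2(V+u)}\Big)\le\hat D+\frac{3BT}{\sqrt N}.$$

This gives the bound on $D(\hat\theta)$. Finally, $\mathcal L^t(\hat\theta)\le\mathcal L^s(\hat\theta)+RD(\hat\theta)+\lambda$ and $\mathcal L^s(\theta^*)\le\mathcal L^t(\theta^*)+\lambda$, which yields (8). ∎

## Appendix H. Overheads of the constrained and minimax regret rules

Write $z_i=(\hat{\mathcal L}^i-\mathcal L^i(\theta^*))/\epsilon_i$. All statements here hold with probability $1-o(1)$ and up to $o(1)$ terms.

By Lemma 1 and Hoeffding's inequality, $z(\theta^*)=0$ and $-1\le\min z_i\le0$. With a suitable $o(1)$ in its tolerance, the constrained rule admits $\theta^*$. Its output thus has $z_s\le0$ and $z_t\le1$, so $e_s\le1$ and $e_t\le2$. The output of the regret rule has $z_i\le1$, so $e_i\le2$ in both domains.

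For tightness, take $\mathcal P(0,(0,2-2\gamma))$ with $0<\gamma<1/2$. Lemmas 1 and 4 give $\min z_s=-1$ and $\min z_t=0$. Lemma 4 also provides a model with $z=(-\gamma,1-\gamma)$. Both rules prefer this model to $\theta^*$, so both return a model with $e_t=2-2\gamma$. The regret rule is symmetric in the two domains, and $\kappa_s\ge1$ holds for the constrained rule by Theorem 2. ∎

## References

[1] E. Vural and H. Karaca. A unified analysis of generalization and sample complexity for semi-supervised domain adaptation. arXiv:2507.22632, 2025.

[2] S. Ben-David, J. Blitzer, K. Crammer, A. Kulesza, F. Pereira and J. W. Vaughan. A theory of learning from different domains. *Machine Learning* 79, 2010.

[3] S. Hanneke and S. Kpotufe. On the value of target data in transfer learning. *NeurIPS*, 2019.

[4] S. Hanneke and S. Kpotufe. A no-free-lunch theorem for multitask learning. *Annals of Statistics* 50, 2022.

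[5] A. Agarwal and T. Zhang. Minimax regret optimization for robust machine learning under distribution shift. *COLT*, 2022.

[6] L. Zhang, H. Bai, W.-W. Tu, P. Yang and Y. Hu. Efficient stochastic approximation of minimax excess risk optimization. *ICML*, 2024.

[7] A. Chen and Y. Feng. Reweighting for transfer classification: exact risk conversion and minimax adaptation. arXiv:2611.08876, 2026.

[8] A. Blum, N. Haghtalab, A. D. Procaccia and M. Qiao. Collaborative PAC learning. *NeurIPS*, 2017.

[9] S. A. Stouffer et al. *The American Soldier, Vol. 1*. Princeton University Press, 1949.

[10] J. L. Gastwirth. On robust procedures. *Journal of the American Statistical Association* 61, 1966.

[11] G. Lecué and S. Mendelson. Aggregation via empirical risk minimization. *Probability Theory and Related Fields* 145, 2009.

[12] L. Addario-Berry, N. Broutin, L. Devroye and G. Lugosi. On combinatorial testing problems. *Annals of Statistics* 38, 2010.

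[13] O. Bousquet, D. Kane and S. Moran. The optimal approximation factor in density estimation. *COLT*, 2019.

[14] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58, 1963.

[15] C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.
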